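# Training SVMs Without High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing guarantees for support vector machine solvers add the optimization error to the statistical error, and hence require a precision that is polynomial in the sample size $n$. We show that for the hinge loss and Gaussian kernels in fixed dimension $d$, a polylogarithmic precision suffices if it is measured by the Karush-Kuhn-Tucker conditions. Under standard nonparametric assumptions, *every* dual point that satisfies these conditions up to $(\ln n)^{-3d-1}$ attains the minimax classification rate up to logarithmic factors, with or without offset. Consequently, at the usual regularization $\lambda=1/n$, simple solvers for SVMs without offset reach this rate after $n\operatorname{polylog} n$ iterations. This is optimal up to logarithmic factors, and polynomially below the known bounds, including those for accelerated methods. We also show that the clipped duality gap does not have this property, and that no fixed tolerance has it either.

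**Keywords:** support vector machines, decomposition algorithms, stopping criteria, learning rates

## 1. Introduction

A support vector machine (SVM) is defined by an optimization problem but used as a classifier, so its solver should stop once further iterations no longer improve the classifier. Steinwart et al. (2011) built their solver for SVMs without offset on this principle. They stop when a clipped duality gap falls below $\varepsilon$, since this adds only $O(\varepsilon)$ to the oracle inequality of Steinwart et al. (2007). They interpret the criterion of LIBSVM, see Chang and Lin (2011), in the same way. That criterion asks for the Karush-Kuhn-Tucker (KKT) conditions up to a tolerance $\tau$, which by List et al. (2007) implies a duality gap of order $\tau$. In both cases, the guarantee preserves a learning rate $n^{-r}$ only if the threshold is of order $n^{-r}$. This balance between optimization error and statistical error is the standard view of large scale learning, see Bottou and Bousquet (2008).

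Much work has therefore gone into the cost of a duality gap $\varepsilon$. Let $\lambda$ be the regularization parameter, and let us ignore logarithmic factors. Building on Hush et al. (2006) and List and Simon (2007), Steinwart et al. (2011) bound the number of iterations by $n+(\lambda\varepsilon)^{-2}$. Shalev-Shwartz and Zhang (2013, 2016) obtain $n+(\lambda\varepsilon)^{-1}$ for random coordinate updates and $n+\sqrt{n/(\lambda\varepsilon)}$ with acceleration. For general non-smooth finite sums, Woodworth and Srebro (2016) give corresponding lower bounds. Linear convergence is also known, but with constants that depend on the training set, see Wang and Lin (2014) and, for recent work on cyclic updates, Gladin and Ibodova (2026).

We show that the dependence on $\varepsilon$ can be removed, because the solver never needs a precision of order $n^{-r}$. We consider Gaussian kernels on $[0,1]^d$ and distributions with a density bounded from above and below. The posterior probability is $\beta$-Hölder with $\beta\le1$, is bounded away from $0$ and $1$, and has Tsybakov noise exponent $q\le1/\beta$. The minimax rate for the excess classification risk is then $n^{-r}$ with

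$$r:=\frac{\beta(q+1)}{2\beta+d}\,. \tag{1}$$

Our main result, Theorem 7, states that every dual point with KKT tolerance $\tau=(\ln n)^{-3d-1}$ attains this rate up to logarithmic factors. It does not matter how the point was computed, or whether the SVM has an offset. Without offset, such a point is found in $O(n/\tau+1/(\lambda\tau^2))$ iterations by updating arbitrary KKT violators. For $\lambda=1/n$, that is, for a constant box constraint, this gives the following comparison.

| Guarantee | Required precision | Iterations, up to logarithmic factors |
|---|---|---|
| Steinwart et al. (2011) | gap $n^{-r}$ | $n^{2+2r}$ |
| Shalev-Shwartz and Zhang (2013) | gap $n^{-r}$ | $n^{1+r}$ |
| Shalev-Shwartz and Zhang (2016) | gap $n^{-r}$ | $n^{1+r/2}$ |
| This work | KKT tolerance $(\ln n)^{-3d-1}$ | $n$ |

We complement this with lower bounds. From a cold start, of order $n$ iterations are necessary. A clipped duality gap $\varepsilon$ permits an excess risk of order $\varepsilon$, even for the simplest distributions, so the two stopping criteria behave very differently. Finally, the KKT tolerance does have to tend to zero.

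The reason behind the main result is that the KKT criterion holds for every sample, while the duality gap is an average. The former can therefore be restricted to a small window around a point. In this window, the tolerance is *multiplied* by the local excess of one label over the other, so it only needs to be small compared with one, however weak the signal is. The main technical step is to show that the Gaussian kernel remains almost positive definite when one of its arguments is restricted to such a window.

It is known that the classification error can converge faster than the surrogate risk. Audibert and Tsybakov (2007) show this for plug-in rules by means of pointwise bounds, and the rate (1) is theirs. Pillaud-Vivien et al. (2018) and Nitanda and Suzuki (2019) show it for stochastic gradient methods with smooth losses, when the posterior is bounded away from $1/2$. Closest to our argument are Cabannes and Vigogna (2023), who pass from a small excess hinge risk to a pointwise statement when the hypothesis class contains a perfect classifier. The rates for exactly solved Gaussian SVMs in Steinwart and Christmann (2008), Hamm and Steinwart (2021), and Blaschzyk and Steinwart (2022) need no density assumption. They are derived from the excess hinge risk, however, which a coarse tolerance does not make polynomially small. We are not aware of an earlier nonparametric rate that survives a solver tolerance polynomially larger than the rate itself.

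Section 2 describes the stopping criteria and the solver, and counts its iterations. Section 3 provides two lemmas on Gaussian kernels, from which Section 4 derives the main results. The lower bounds are proved in Section 5, and Section 6 discusses limitations and open questions.

## 2. The Basic Algorithm: Updating Violators

We write $[t]_a^b:=\max\{a,\min\{b,t\}\}$, $t_+:=\max\{t,0\}$, and $t_-:=(-t)_+$. Let $X:=[0,1]^d$, let $T=((x_1,y_1),\dots,(x_n,y_n))\in(X\times\{-1,1\})^n$ with $n\ge3$, and put

$$\ell:=\ln n\,.$$

Let $H$ be the reproducing kernel Hilbert space of $k(x,x'):=\exp(-\sigma^2\|x-x'\|^2)$ on $\mathbb R^d$. The SVM without offset minimizes

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(1-y_if(x_i))_+$$

over $f\in H$. With $C:=1/(2\lambda n)$ and $f_\alpha:=\sum_i\alpha_iy_ik(x_i,\cdot)$, the dual problem is

$$\max_{\alpha\in[0,C]^n}\ W(\alpha):=\sum_{i=1}^n\alpha_i-\frac12\|f_\alpha\|_H^2\,, \tag{2}$$

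and its partial derivatives are $\nabla W_i(\alpha)=1-y_if_\alpha(x_i)$. The SVM with offset predicts with $f_\alpha+b$ and has the additional constraint $\sum_i\alpha_iy_i=0$.

### 2.1 Stopping Criteria

The following notion covers both versions of the SVM.

**Definition 1** *Let $\tau\in[0,1]$, $\alpha\in[0,C]^n$, and $b\in\mathbb R$. Suppose that $F:=f_\alpha+b$ satisfies, for all $i$,*

$$\alpha_i<C\ \Rightarrow\ y_iF(x_i)\ge1-\tau\,,\qquad\quad \alpha_i>0\ \Rightarrow\ y_iF(x_i)\le1+\tau\,. \tag{3}$$

*We call $F$ a $\tau$-solution without offset if $b=0$, and a $\tau$-solution with offset if $\sum_i\alpha_iy_i=0$.*

Without offset, we call an index that does not satisfy (3) a *$\tau$-violator*. With offset, the maximal violating pair criterion of Keerthi et al. (2001), which LIBSVM uses, reads $b_{\rm up}\le b_{\rm low}+\tau$. Here $b_{\rm up}$ is the maximum of $y_i-f_\alpha(x_i)$ over the indices for which $y_i\alpha_i$ can be increased, and $b_{\rm low}$ is the minimum over those for which it can be decreased. Every $b$ between these two numbers then gives a $\tau$-solution.

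The clipped duality gap criterion of Steinwart et al. (2011) is

$$S(\alpha):=\sum_{i=1}^n\Bigl(C\,[\nabla W_i(\alpha)]_0^2-\alpha_i\nabla W_i(\alpha)\Bigr)\ \le\ \frac{\varepsilon}{2\lambda}\,. \tag{4}$$

For a $\tau$-solution without offset every summand is at most $C\tau$, so (4) holds with $\varepsilon=\tau$. As we will see, this implication discards most of the statistical information in (3).

### 2.2 Working Sets of Size One and Two

Maximizing $W$ over the $i$-th coordinate gives the update

$$\alpha_i\leftarrow[\alpha_i+\nabla W_i(\alpha)]_0^C\,. \tag{5}$$

Its step $\Delta$ has the sign of $\nabla W_i(\alpha)$ and satisfies $|\Delta|\le|\nabla W_i(\alpha)|$. Hence its gain is

$$\Delta\bigl(\nabla W_i(\alpha)-\Delta/2\bigr)\ \ge\ |\Delta|\,|\nabla W_i(\alpha)|/2\ \ge\ \Delta^2/2\,. \tag{6}$$

Algorithm 1 applies (5) to violators, as in Vogt (2002). It also admits every working set selection strategy of Steinwart et al. (2011), subject to a test on the gain. With a stored kernel matrix and a selection strategy of linear cost, an iteration takes $O(n)$ operations.

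**Algorithm 1** Solver without offset for a tolerance $\tau\in(0,1]$

```
α ← 0,   γ ← τ · min{τ, C} / 2
while there is a τ-violator do
    optionally, propose any feasible update of at most two coordinates
    if an update was proposed and its gain is at least γ then
        perform it
    else
        apply (5) to an arbitrary τ-violator
    end if
end while
```

The following bound uses the familiar device of charging steps that hit the boundary to earlier steps, compare the drop steps in Lacoste-Julien and Jaggi (2015).

**Proposition 2** *On every training set, Algorithm 1 returns a $\tau$-solution without offset after at most*

$$\max\Bigl\{\frac{3}{\lambda\tau^2}\,,\ \frac{6n}{\tau}\Bigr\}$$

*iterations.*

**Proof** Call an iteration long if its gain is at least $\gamma$, and short otherwise. Since $W$ starts at $0$, never decreases, and is bounded by $nC$, there are at most $nC/\gamma$ long iterations.

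A short iteration applies (5) to a violator, so $|\nabla W_i(\alpha)|>\tau$ and $\Delta\ne0$. By (6) we have $|\Delta|<\min\{\tau,C\}$. Since $|\Delta|<|\nabla W_i(\alpha)|$, the new value of $\alpha_i$ is $0$ or $C$. Since $0<|\Delta|<C$, the old value was in $(0,C)$. Thus a short iteration lowers the number of coordinates in $(0,C)$ by one, while a long iteration raises it by at most two. This number is initially zero, so there are at most $3nC/\gamma$ iterations in total. ■

## 3. Localizing the Gaussian Kernel

The usual analysis of SVMs rests on the inequality $\sum_i\alpha_iy_if_\alpha(x_i)=\|f_\alpha\|_H^2\ge0$. We need a version in which the sum is weighted by a window, and a way to compare such weighted sums with integrals. In the following, $c$ denotes positive constants that may change from line to line. They depend only on $d$ and on the constants in the assumptions on the distribution.

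### 3.1 Positivity in a Window

The next lemma is an inequality of Gårding type. Its proof uses Gaussian wave packets, a standard tool for such inequalities, see Córdoba and Fefferman (1978). What matters for us is that the size of the coefficients enters only through an exponentially small term.

**Lemma 3** *Let $\mu$ be a finite signed measure on $\mathbb R^d$ with total variation $\|\mu\|$, and let $f:=\int k(x',\cdot)\,d\mu(x')$. For $x_0\in\mathbb R^d$ and $L\ge1$ put $w(x):=\exp(-\sigma^2\|x-x_0\|^2/L^2)$. Then, for all $t\in\mathbb R$,*

$$\int w\,(t-f)\,d\mu\ \le\ c\,L^d\bigl(t^2+\|\mu\|^2e^{-L/2}\bigr)\,.$$

**Proof** By translating and scaling we may assume $x_0=0$ and $\sigma=1$. Put $a:=L^{-2}\le1$. Expanding both sides shows that, for all $x,x',z\in\mathbb R^d$,

$$a\|z\|^2+\|x-z\|^2+\|x'-z\|^2+\frac{\|x-x'+az\|^2}{2-a}=a\|x\|^2+\|x-x'\|^2+\frac{\|2z-(1-a)x-x'\|^2}{2-a}\,.$$

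Let $z\sim N(0,\frac{L^2}{2}I)$ and $\xi\sim N(0,\frac{2}{2-a}I)$ be independent, and write $\phi(x):=\exp(-\|x-z\|^2+\mathrm i\langle\xi,x\rangle)$. We exponentiate the negative of the identity and integrate over $z$. Using $\mathbb E\,e^{\mathrm i\langle\xi,v\rangle}=e^{-\|v\|^2/(2-a)}$, we obtain

$$w(x)\,k(x,x')=\kappa L^d\ \mathbb E\bigl[e^{\mathrm ia\langle\xi,z\rangle}\,\phi(x)\,\overline{\phi(x')}\bigr]\,,\qquad \kappa:=\Bigl(\frac{4}{2-a}\Bigr)^{d/2}\le2^d. \tag{7}$$

Let $V:=\int\phi\,d\mu$, so that $|V|\le\|\mu\|$. Integrating (7) with respect to $\mu$ in both variables and taking real parts gives

$$\int wf\,d\mu=\kappa L^d\ \mathbb E\bigl[\cos(a\langle\xi,z\rangle)\,|V|^2\bigr]\,.$$

Next we integrate (7) with respect to $d\mu(x)\,dx'$. Since $\int k(x,x')\,dx'=\int|\phi(x')|\,dx'=\pi^{d/2}$, this gives

$$\Bigl|\int w\,d\mu\Bigr|\le\kappa L^d\ \mathbb E|V|\,.$$

Now $\cos u\ge\frac12-\frac32\mathbf 1_{\{|u|>1\}}$ and $|t||V|-|V|^2/2\le t^2/2$. Consequently,

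$$\int w\,(t-f)\,d\mu\le\kappa L^d\Bigl(\frac{t^2}{2}+\frac32\|\mu\|^2\,\Pr\bigl(|a\langle\xi,z\rangle|>1\bigr)\Bigr)\,.$$

Finally, $a\langle\xi,z\rangle=\langle G,G'\rangle/(L\sqrt{2-a})$ for independent standard normal vectors $G,G'$, and $\mathbb E\,e^{\langle G,G'\rangle/2}=(4/3)^{d/2}$. By Markov's inequality, the probability above is at most $2(4/3)^{d/2}e^{-L/2}$. ■

### 3.2 From Sums to Integrals

From now on, $T$ is drawn from $P^n$, where $P$ is a distribution on $X\times\{-1,1\}$ with marginal $P_X$ and posterior $\eta(x):=P(y=1|x)$. We assume that, for some $c_0\in(0,1/2]$:

**(A)** $P_X$ has a Lebesgue density with values in $[c_0,1/c_0]$, and $c_0\le\eta\le1-c_0$.

The condition on $\eta$ can always be enforced, see the end of Section 4. We write $\mathbb E_T$ for the empirical mean, $\|g\|_1:=\int_X|g|\,dx$, and

$$\delta:=\ell^{3d}\sqrt{\sigma^d/n}\,.$$

Let $m:=\lceil1000\,d\,\ell\rceil$. We denote by $\mathcal G$ the set of smooth $g:\mathbb R^d\to\mathbb R$ whose $m$-th derivative in every unit direction is bounded by $n^3(4\sigma\sqrt m)^m$.

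For $0\le a\le2$, the function $\exp(-a\sigma^2\|\cdot\|^2)$ is the characteristic function of $N(0,2a\sigma^2I)$. Its $m$-th directional derivatives are thus bounded by an $m$-th absolute Gaussian moment, which is at most $(2\sigma\sqrt m)^m$. Hence $\mathcal G$ contains every linear combination of translates of such functions whose coefficients have absolute sum at most $n^3$.

The next lemma consists of a Nikolskii and a Marcinkiewicz-Zygmund inequality for $\mathcal G$. Its proof follows standard lines, see, for example, Kashin et al. (2022).

**Lemma 4** *Assume (A), $\sigma\ge1$, and $\delta\le1$. Then every $g\in\mathcal G$ satisfies*

$$\sup_X|g|\le c\,\ell^{2d}\bigl(\sigma^d\|g\|_1+n^{-10}\bigr)\,. \tag{8}$$

*Moreover, there is an event $\Omega$ of probability at least $1-n^{-2}$ on which, for all $g\in\mathcal G$ and $s=\pm1$,*

$$\bigl|(\mathbb E_T-\mathbb E_P)\bigl[\mathbf 1_{\{y=s\}}\,g_+(x)\bigr]\bigr|\le c\,\bigl(\delta\|g\|_1+n^{-10}\bigr)\,. \tag{9}$$

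**Proof** We partition $X$ into $\lceil\sigma\rceil^d\le2^dn$ congruent cubes, whose side length lies between $1/(2\sigma)$ and $1/\sigma$. On each cube $Q$, Taylor's theorem approximates $g\in\mathcal G$ by a polynomial of degree less than $m$ with error at most

$$n^3\,\frac{(4\sqrt{dm})^m}{m!}\le n^3\bigl(4e\sqrt{d/m}\bigr)^m\le n^3e^{-m}\le n^{-10}. \tag{10}$$

The Legendre polynomials $P_j$ are bounded by one on $[-1,1]$. The kernel $\sum_{j<m}(2j+1)P_j(u)P_j(u')$, which reproduces polynomials of degree less than $m$ under the uniform distribution, is therefore bounded by $m^2$. Taking tensor products, every polynomial $p$ of degree less than $m$ satisfies

$$\sup_Q|p|\le m^{2d}(2\sigma)^d\int_Q|p|\,dx\,. \tag{11}$$

Together with (10) this proves (8).

For each $Q$, the polynomials of degree less than $m$ with $\sup_Q|p|\le1$ have a $1/n$-net, in the supremum norm on $Q$, with at most $(3n)^{m^d}$ elements. For each element $p$, the random variable $\mathbf 1_{\{x\in Q,\,y=s\}}p_+(x)$ takes values in $[0,1]$ and has variance at most $\sigma^{-d}/c_0$. We apply Bernstein's inequality and a union bound over all cubes, labels, and net elements. With probability at least $1-n^{-2}$, this gives

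$$\bigl|(\mathbb E_T-\mathbb E_P)\bigl[\mathbf 1_{\{x\in Q,\,y=s\}}\,p_+(x)\bigr]\bigr|\le c\,\Bigl(\sqrt{\frac{\ell^{d+1}}{n\sigma^d}}+\frac{\ell^{d+1}}{n}\Bigr)\sup_Q|p|$$

for all $Q$, all $s$, and, by approximation and homogeneity, all $p$ of degree less than $m$. Since $\delta\le1$, the first term in the bracket dominates the second. By (11) and $2d+(d+1)/2\le3d$, the right hand side is thus at most $c\,\delta\int_Q|p|\,dx$. Summing over the cubes and using (10) yields (9). ■

## 4. Statistical Analysis

We first bound the offset. Readers who are only interested in SVMs without offset can skip this lemma.

**Lemma 5** *Assume (A), $\sigma\ge\ell$, $\lambda\in[n^{-2},1]$, and that $\delta$ is below a sufficiently small constant. Then, on $\Omega$, every $\tau$-solution $F=f_\alpha+b$ with offset satisfies*

$$|b|\le2+n^2/2\qquad\text{and}\qquad\lambda\sigma^db^2\le c\,\bigl(\lambda\sigma^d+\sqrt\ell/\sigma\bigr)\,.$$

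**Proof** By (9) with $g=1$, both labels occur in $T$. Moreover, $|f_\alpha|\le nC\le n^2/2$. If $b>2+nC$, then $F>2$. By (3) this forces $\alpha_i=0$ for all positive samples and $\alpha_i=C$ for all negative samples, which contradicts $\sum_i\alpha_iy_i=0$. The case $b<-2-nC$ is symmetric. This proves the first bound and shows $\pm F\in\mathcal G$.

If $y_iF(x_i)<0$, then $\alpha_i=C$. Otherwise $\alpha_iy_iF(x_i)\le2C$. Using the equality constraint, we find

$$2\lambda\|f_\alpha\|_H^2=\frac1{nC}\sum_{i=1}^n\alpha_iy_iF(x_i)\le2-\mathbb E_T(yF(x))_-\,.$$

Hence $\lambda\|f_\alpha\|_H^2\le1$ and $\mathbb E_T(yF(x))_-\le2$. By (A) we have $\mathbb E_P(yF(x))_-\ge c_0^2\|F\|_1$. Applying (9) to $\pm F$ thus gives $\|F\|_1\le c$ for small $\delta$.

The equality constraint also implies $\int_{\mathbb R^d}f_\alpha\,dx=0$, and therefore

$$|b|=\Bigl|\int_X(F-f_\alpha)\,dx\Bigr|\le c+\int_{\mathbb R^d\setminus X}|f_\alpha|\,dx\,.$$

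The points whose distance to $X$ exceeds $2\sqrt\ell/\sigma$ contribute at most $nC\,e^{-2\ell}\int e^{-\sigma^2\|x\|^2/2}dx\le c$ to the last integral. The other points of $\mathbb R^d\setminus X$ have volume at most $c\sqrt\ell/\sigma$. Since the Fourier transform of $e^{-\sigma^2\|\cdot\|^2}$ is bounded by $\pi^{d/2}\sigma^{-d}$, Plancherel's theorem gives

$$\int_{\mathbb R^d}f_\alpha^2\,dx\le\pi^{d/2}\sigma^{-d}\|f_\alpha\|_H^2\le\frac{\pi^{d/2}}{\lambda\sigma^d}\,.$$

The Cauchy-Schwarz inequality now yields $b^2\le c+c\sqrt\ell/(\lambda\sigma^{d+1})$, which is the second bound. ■

The following pointwise bound is the core of the paper. The tolerance appears only in the product $\tau Z/\zeta$, which does not grow when the signal $2\eta-1$ is scaled down.

**Theorem 6** *There is a constant $c_*\ge1$, depending only on $d$ and $c_0$, with the following property. Assume (A), $\sigma\ge\ell$, $\delta\le1$, and $T\in\Omega$. Let $x_0\in X$, $s\in\{-1,1\}$, and $Z\ge\zeta\ge c_*\delta$ be such that*

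$$\zeta\le s\,(2\eta(x)-1)\le Z\qquad\text{for all }x\in X\text{ with }\|x-x_0\|\le32\,\ell^{3/2}/\sigma\,. \tag{12}$$

*Then, for all $\lambda\in[n^{-2},1]$ and $\tau\in[0,1]$, every $\tau$-solution $F$ without offset satisfies*

$$|F(x_0)-s|\ \le\ c_*\,\ell^{3d}\ \frac{\tau Z+\lambda\sigma^d}{\zeta}\,.$$

*For $\tau$-solutions with offset, the same holds with $\sqrt\ell/\sigma$ added to the numerator.*

**Proof** By exchanging the labels we may assume $s=1$. Since $\zeta\le1$, we have $\delta\le1/c_*$, so Lemma 5 applies if $c_*$ is large. Write $F=f_\alpha+b$ and define

$$h:=1+\tau-F\,,\qquad u_i:=\alpha_i/C\,,\qquad\varphi(1,t):=t_+\,,\qquad\varphi(-1,t):=-t\,.$$

We first show that, for all $i$,

$$\varphi(y_i,h(x_i))-2\tau y_i\ \le\ u_iy_i\,\bigl(h(x_i)-2\tau\bigr)\,. \tag{13}$$

Let $y_i=1$. If $h(x_i)>2\tau$, then $u_i=1$ by (3), and (13) is an equality. If $0\le h(x_i)\le2\tau$, then (13) follows from $u_i\le1$. If $h(x_i)<0$, then $u_i=0$ by (3), and (13) reads $-2\tau\le0$. For $y_i=-1$, inequality (13) is equivalent to $(1-u_i)(1-\tau-F(x_i))\ge0$. This holds because $u_i<1$ implies $F(x_i)\le\tau-1\le1-\tau$.

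Let $w$ be the window of Lemma 3 with center $x_0$ and $L:=8\ell$, and put $g:=wh$. The product $w\,k(x_i,\cdot)$ is a translate of $\exp(-(1+L^{-2})\sigma^2\|\cdot\|^2)$ times a factor in $(0,1]$. Since $2+|b|+nC\le n^3$, the functions $\pm g$ and $w$ belong to $\mathcal G$. Outside the ball in (12) we have $w\le n^{-16}$ and $|g|\le n^{-13}$.

We multiply (13) by $w(x_i)/n$ and sum over $i$. On the right hand side we apply Lemma 3 with $t:=1-\tau-b$ and the measure $\mu$ that puts mass $\alpha_iy_i$ on $x_i$. Since $\|\mu\|^2e^{-L/2}\le1$ and $1/(nC)=2\lambda$, we obtain

$$\mathbb E_T\,\varphi(y,g(x))\ \le\ 2\tau\,\mathbb E_T[y\,w(x)]+c\,\ell^d\lambda(1+b^2)\,. \tag{14}$$

Let us now estimate the two empirical means. By (A) and (12),

$$\mathbb E_P\,\varphi(y,g(x))=\int_X\bigl((2\eta-1)\,g_++(1-\eta)\,g_-\bigr)\,dP_X\ \ge\ c_0^2\,\zeta\,\|g\|_1-2n^{-13}.$$

We have $\varphi(y,g)=\mathbf 1_{\{y=1\}}g_+-\mathbf 1_{\{y=-1\}}g_++\mathbf 1_{\{y=-1\}}(-g)_+$ and $\delta\le\zeta/c_*$. For large $c_*$, three applications of (9) therefore give

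$$\mathbb E_T\,\varphi(y,g(x))\ \ge\ \tfrac12c_0^2\,\zeta\,\|g\|_1-c\,n^{-10}.$$

Similarly, (12), (9), and $\delta\le Z$ give

$$\mathbb E_T[y\,w(x)]\ \le\ c\,Z\,\|w\|_1+c\,n^{-10}\ \le\ c\,Z\,\ell^d\sigma^{-d}+c\,n^{-10}.$$

Inserting both estimates into (14) and using $n^{-10}\le\lambda$, we find

$$\zeta\,\sigma^d\,\|g\|_1\ \le\ c\,\ell^d\bigl(\tau Z+\lambda\sigma^d(1+b^2)\bigr)\,.$$

Finally, $g(x_0)=1+\tau-F(x_0)$ and $\tau\le\tau Z/\zeta$, so (8) yields

$$|F(x_0)-1|\ \le\ c\,\ell^{3d}\ \frac{\tau Z+\lambda\sigma^d(1+b^2)}{\zeta}\,.$$

Without offset we have $b=0$. With offset the assertion follows from Lemma 5. ■

To derive learning rates, we fix $\beta\in(0,1]$, $q\ge0$, and $c_1>0$. Let $\mathcal P$ be the set of distributions that satisfy (A) as well as

$$|\eta(x)-\eta(x')|\le c_1\|x-x'\|^\beta\qquad\text{and}\qquad P_X(|2\eta-1|\le t)\le c_1t^q$$

for all $x,x'\in X$ and $t>0$. The excess classification risk of a function $F$ is

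$$\mathcal E(F):=\int_{\{\operatorname{sign}F\ne\operatorname{sign}(2\eta-1)\}}|2\eta-1|\,dP_X\,.$$

With the exponent $r$ from (1), our main result reads as follows.

**Theorem 7** *There is an $n_0$, depending only on $d,c_0,c_1,\beta$, such that the following holds for all $n\ge n_0$, all $P\in\mathcal P$, and all $\sigma$ between $n^{1/(2\beta+d)}$ and $2n^{1/(2\beta+d)}$. With probability at least $1-n^{-2}$, for all $\lambda\in[n^{-2},n^{-1}]$ and all*

$$\tau\le(\ln n)^{-3d-1},$$

*every $\tau$-solution $F$, with or without offset, satisfies*

$$\mathcal E(F)\ \le\ c_1\,(\ln n)^{(3d+1)(q+1)}\;n^{-r}.$$

*For $\tau=(\ln n)^{-3d-1}$, Algorithm 1 finds such an $F$ in at most $6(\ln n)^{6d+2}/\lambda$ iterations.*

**Proof** Put $t_n:=n^{-\beta/(2\beta+d)}$. The choice of $\sigma$ and $\lambda$ gives

$$\sigma^{-1}\le\sigma^{-\beta}\le t_n\,,\qquad\delta\le c\,\ell^{3d}t_n\,,\qquad\lambda\sigma^d\le c\,t_n^2\,.$$

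In particular, $\sigma\ge\ell$ and $\delta\le1$ for large $n$. Let $T\in\Omega$, and let $x_0$ satisfy $|2\eta(x_0)-1|>\ell^{3d+1}t_n$. On the ball in (12), the function $2\eta-1$ differs from its value at $x_0$ by at most $c\,\ell^{3/2}t_n$. For large $n$, the assumptions of Theorem 6 thus hold with

$$s:=\operatorname{sign}(2\eta(x_0)-1)\,,\qquad\zeta:=|2\eta(x_0)-1|/2\,,\qquad Z:=3\zeta\,.$$

With or without offset, we conclude that

$$|F(x_0)-s|\le c\,\ell^{3d}\Bigl(\tau+\frac{\sqrt\ell\,t_n}{\ell^{3d+1}t_n}\Bigr)\le\frac{c}{\sqrt\ell}<1\,.$$

Hence $F$ can have the wrong sign only where $|2\eta-1|\le\ell^{3d+1}t_n$, and this implies $\mathcal E(F)\le c_1(\ell^{3d+1}t_n)^{q+1}$. The bound on the iterations follows from Proposition 2 and $n\le1/\lambda$. ■

The proof also shows that all these solutions, with or without offset, make the same prediction wherever $|2\eta-1|>\ell^{3d+1}t_n$. In our setting, this explains why Steinwart et al. (2011) observed nearly identical test errors for the two versions of the SVM.

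The tolerance in Theorem 7 does not depend on the distribution, and the width can be found by validation.

**Corollary 8** *Let $\beta q\le1$ and $P\in\mathcal P$. Run Algorithm 1 with $\lambda=1/n$ and $\tau=(\ln n)^{-3d-1}$ for every power of two $\sigma\in[1,n]$. Let $\hat F$ be an output with the fewest errors on $n$ further independent samples. This takes $O(n(\ln n)^{6d+3})$ iterations in total. For large $n$, with probability at least $1-2n^{-2}$,*

$$\mathcal E(\hat F)\le c\,(\ln n)^{(3d+1)(q+1)}\,n^{-r}.$$

**Proof** The number of iterations follows from Proposition 2. Under the noise condition, an empirical risk minimizer among $N$ fixed classifiers has, with probability at least $1-e^{-u}$, $u\ge1$, an excess risk of at most

$$6\min_{j\le N}\mathcal E(F_j)+c\,\Bigl(\frac{u+\ln(1+N)}{n}\Bigr)^{(q+1)/(q+2)},$$

see (Steinwart and Christmann, 2008, Theorems 7.2 and 8.24). We apply this conditionally on $T$ with $u=2\ell$. For large $n$, one of the widths is covered by Theorem 7, and $\beta q\le1$ implies $(q+1)/(q+2)\ge r$. ■

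Finally, suppose that $\eta$ is not bounded away from $0$ and $1$. Flipping each label independently with probability $1/4$ replaces $\eta$ by $1/4+\eta/2$. This halves every excess risk and preserves the other assumptions up to constants. After this preprocessing, Theorem 7 and Corollary 8 therefore hold, with different constants, without the condition on $\eta$ in (A).

## 5. Lower Bounds

In this section we answer three questions:

1. Can the learning rate or the number of iterations be improved by more than logarithmic factors?
2. Can the threshold of the clipped duality gap be relaxed in the same way?
3. Is a tolerance that does not depend on $n$ sufficient?

All three answers are negative. Throughout, $P_0$ denotes the distribution with uniform marginal on $X$ and $\eta\equiv2/3$.

### 5.1 The Learning Rate and the Number of Iterations

The first result is the lower bound of Audibert and Tsybakov (2007). We adapt their construction, since our marginals are supported on the whole cube.

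**Proposition 9** *Let $\beta q\le1$, $c_0\le1/3$, and $c_1\ge5d\,4^q$. Then, for every learning method and every $n$, there is a $P\in\mathcal P$ for which the expected excess risk is at least $c\,n^{-r}$.*

**Proof** Let $P_X$ be uniform, $M:=\lceil n^{1/(2\beta+d)}\rceil$, and $v:=\lceil M^{1-\beta q}\rceil/M$, so that $M^{-\beta q}\le v\le2M^{-\beta q}$. We divide the slab $\{x\in X:x^{(1)}\le v\}$ into $vM^d$ cubes $Q$ of side length $1/M$. On each cube we set $2\eta-1:=\pm\operatorname{dist}(\cdot,\partial Q)^\beta/4$ with an arbitrary sign. Outside the slab we set $2\eta-1:=(x^{(1)}-v)^\beta/4$. Then (A) and the Hölder condition hold. Since $\min\{1,u\}\le u^{\beta q}$, we also have

$$P_X(|2\eta-1|\le t)\le v\min\{1,2dM(4t)^{1/\beta}\}+\min\{1,(4t)^{1/\beta}\}\le5d\,(4t)^q.$$

If two sign patterns differ on one cube, the Kullback-Leibler divergence of the two laws of $T$ is at most $nM^{-d-2\beta}\le1$. Moreover, $\int_Q|2\eta-1|\,dx\ge cM^{-d-\beta}$ for each cube. Assouad's lemma, see (Tsybakov, 2009, Chapter 2), gives the lower bound $c\,vM^d\cdot M^{-d-\beta}\ge c\,n^{-r}$. ■

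**Proposition 10** *Let $P=P_0$, $\sigma=n^a$ with $0<a<1/d$, $\lambda\in[n^{-2},n^{-1}]$, and $\tau\le\ell^{-3d-1}$. With probability tending to one, every $\tau$-solution without offset has excess risk zero. Moreover, reaching such a solution from $\alpha=0$ takes at least $n/8$ updates of two coordinates, and at least $1/(16\lambda)$ updates if only (5) is used.*

**Proof** Theorem 6 with $\zeta=Z=1/3$ shows that $f_\alpha>0$ on $X$. By (3), every negative sample then has $\alpha_i=C$, and with probability tending to one there are at least $n/4$ of them. This proves the first two claims. Now let $\alpha$ be reached by $N$ updates (5) with steps $\Delta_j$, and put $A:=\sum_i\alpha_i$. By (6) we have $\sum_j\Delta_j^2\le2W(\alpha)\le2A$. Hence $A^2\le N\sum_j\Delta_j^2\le2NA$, that is, $N\ge A/2\ge nC/8$. ■

### 5.2 The Clipped Duality Gap

For the same distribution, criterion (4) accepts points whose excess risk is proportional to its threshold.

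**Theorem 11** *Let $P=P_0$, $\sigma=n^a$ with $0<a<1/d$, $\lambda=1/n$, and $\ell^{2d}\sigma^{-d}\le\varepsilon\le1$. With probability tending to one, there is an $\alpha\in[0,C]^n$ that satisfies (4) and $\mathcal E(f_\alpha)\ge2^{-d}\varepsilon/6$.*

**Proof** Let $B\subset X$ be a cube of volume $\varepsilon/2$. We delete each positive sample in $B$ independently with probability $3/4$. The number of deleted samples is binomial with mean $n\varepsilon/4\to\infty$, so it is at most $n\varepsilon/2$ with probability tending to one.

Let $\alpha$ solve (2) for the remaining samples, with the same $C=1/2$, and set $\alpha_i:=0$ for the deleted ones. In (4), the summands of the remaining samples are nonpositive, and those of the deleted samples are at most $2C$. Hence $S(\alpha)\le Cn\varepsilon=\varepsilon/(2\lambda)$.

Conditionally on their number $n'\ge n/2$, the remaining samples are independent draws from a distribution that satisfies (A) with $c_0=1/3$ and has $\eta=1/3$ on $B$. Let $B'$ be the concentric cube of half the side length. Its distance to the boundary of $B$ is at least $\ell^2/(8\sigma)$. For large $n$, Theorem 6 thus applies at all points of $B'$, with sample size $n'$, regularization $1/n'$, $s=-1$, $\zeta=Z=1/3$, and $\tau=0$. It shows that $f_\alpha<0$ on $B'$ with probability tending to one. With respect to $P_0$, we then have $\mathcal E(f_\alpha)\ge\operatorname{vol}(B')/3=2^{-d}\varepsilon/6$. ■

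For $d\ge2$, $\beta q\le1$, and $\sigma=n^{1/(2\beta+d)}$ we have $\sigma^{-d}\le n^{-r}$. In this case, Theorem 11 shows that (4) guarantees the rate $n^{-r}$ only if $\varepsilon\le n^{-r}$, up to logarithmic factors.

### 5.3 Fixed Tolerances

A $\tau$-solution solves an SVM whose margins are perturbed by at most $\tau$. For $P_0$, this is essentially a problem of best $L_1$-approximation by band-limited functions, and such an approximation can amplify a small perturbation. We make this precise with the polynomials that Fejér used to construct divergent Fourier series.

**Theorem 12** *Let $d=1$, $P=P_0$, $\sigma=n^a$ with $0<a<1$, and $\lambda=1/n$. For every fixed $\tau\in(0,1]$ there is a $c_\tau>0$ such that, with probability tending to one, some $\tau$-solution without offset has excess risk at least $c_\tau$.*

**Proof** Here constants may depend on $\tau$ and $a$, and $\langle g\rangle$ denotes the mean of a $2\pi$-periodic function $g$.

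*The perturbation.* Choose $M\ge2$ such that $A:=2/\sum_{j=1}^{M-1}j^{-1}\le\tau/3$, and put

$$U(z):=\sum_{j=1}^{M-1}\frac{\cos jz}{j}\,,\qquad V(z):=\sum_{j=1}^{M-1}\frac{\sin jz}{j}\,.$$

It is classical that $U\ge-1$ and $|V|\le2$, see (Pólya and Szegő, 1976, Part VI). Define

$$h(z):=-A\sum_{j=1}^{M-1}\frac{\cos((M-j)z)}{j}\,,\qquad\vartheta(z):=A\bigl(\cos Mz-V(z)\sin Mz\bigr)\,.$$

Then $|\vartheta|\le\tau$, $|h|\le2$, $h(0)=-2$, and $\vartheta-h=A(1+U)\cos Mz$. The function $\psi:=\operatorname{sign}\cos Mz$ is orthogonal to every trigonometric polynomial $p$ of degree less than $M$. Hence

$$\langle|\vartheta-p|\rangle\ge\langle\psi(\vartheta-p)\rangle=\langle\psi(\vartheta-h)\rangle=\langle|\vartheta-h|\rangle\,. \tag{15}$$

Equality forces $\psi(\vartheta-p)\ge0$. Then $p=\vartheta=h$ at the $2M$ zeros of $\cos Mz$, and so $p=h$.

*The solution.* Define $\omega>0$ by $e^{\omega^2/(4\sigma^2)}=n/\sigma$, and put $\nu:=\omega/(M-\frac12)$, $h_\nu:=h(\nu\,\cdot)$, and $\vartheta_\nu:=\vartheta(\nu\,\cdot)$. Consider the loss that equals $(1+\vartheta_\nu(x)-g(x))_+$ for $y=1$ and $(1+g(x))_+$ for $y=-1$. We denote its empirical and true risks by $R_T(g)$ and $R(g)$. Let $f$ minimize $\lambda\|\cdot\|_H^2+R_T$ over $H$. The dual of this problem is (2), with the coefficients of the linear term changed by at most $\tau$. Its KKT conditions thus show that $f=f_\alpha$ is a $\tau$-solution. Moreover, $\eta\equiv2/3$ gives

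$$3R(g)=\int_0^1\bigl(|1+\vartheta_\nu-g|+(1+g)_-+2+\vartheta_\nu\bigr)\,dx\,. \tag{16}$$

For the rest of the proof we fix an arbitrary sequence of training sets $T\in\Omega$ and let $n\to\infty$.

*An upper bound on the risk.* The kernel has the Fourier transform $\hat k(\xi)=\sqrt\pi\,\sigma^{-1}e^{-\xi^2/(4\sigma^2)}$, and $\|g\|_H^2=(2\pi)^{-1}\int|\hat g|^2/\hat k\,d\xi$. Put $f_0(x):=e^{-x^2/\ell^2}(1+h_\nu(x))$. Its transform is a fixed linear combination of the functions $\ell\,e^{-\ell^2(\xi-j\nu)^2/4}$ with $|j|<M$. Since $|j|\nu\le\omega\le\sigma^2$ for large $n$, integration gives

$$\lambda\|f_0\|_H^2\le c\,\ell\,\frac\sigma n\,e^{(M-1)^2\nu^2/(4\sigma^2)}=c\,\ell\,\Bigl(\frac\sigma n\Bigr)^{1-\left(\frac{M-1}{M-1/2}\right)^2}\to0\,.$$

In addition, $f_0-(1+h_\nu)\to0$ uniformly on $[0,1]$. Consequently, $R_T(f)\le R_T(1+h_\nu)+o(1)$.

The frequencies of $\vartheta_\nu$ and $h_\nu$ are at most $2\omega\le4\sigma\sqrt m$. For $g=f$ and $g=1+h_\nu$, the functions $1+\vartheta_\nu-g$ and $1+g$ therefore belong to $\mathcal G$ for large $n$. By (9) we obtain $|R_T(g)-R(g)|\le c\,\delta(1+\|g\|_1)$, where $\delta\to0$. Together with (16), this shows first that $\|f\|_1\le c$, and then that

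$$\int_0^1|1+\vartheta_\nu-f|\,dx+\int_0^1(1+f)_-\,dx\ \le\ \langle|\vartheta-h|\rangle+o(1)\,. \tag{17}$$

*Passing to the limit.* Let $\chi$ be a smooth function with values in $[0,1]$ and support in $[0,1]$, which equals one on $[1/\ell,1-1/\ell]$ and whose $j$-th derivative is $O(\ell^j)$ for every $j$. Then $|\hat\chi(\xi)|=O(\min\{1,(\ell/|\xi|)^j\})$ for every $j$. Moreover,

$$|\hat f(\xi)|\le nC\,\hat k(\xi)\le e^{(\omega^2-\xi^2)/(4\sigma^2)}.$$

This is at most $n$ for all $\xi$, and at most $n^{-c}$ for $|\xi|\ge(M-\frac14)\nu$. We split the convolution $\hat\chi*\hat f$ according to whether the argument of $\hat\chi$ exceeds $\nu/4$ in modulus. Since $\nu\ge c\,n^a$, this yields $\widehat{\chi f}(j\nu)\to0$ for all integers $j$ with $|j|\ge M$.

The numbers $\widehat{\chi f}(j\nu)$ are the Fourier coefficients of the image of the signed measure $\chi f\,dx$ under $x\mapsto\nu x\bmod2\pi$. These images have bounded total variation. Every subsequence hence has a further subsequence along which they converge weakly, and the limit has the form $(1+p)\,dz/(2\pi)$ for a trigonometric polynomial $p$ of degree less than $M$. The images of $\chi(1+\vartheta_\nu)\,dx$ converge to $(1+\vartheta)\,dz/(2\pi)$. By lower semicontinuity of the total variation and of the mass of the negative part, we have along this subsequence

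$$\liminf\int_0^1|1+\vartheta_\nu-f|\,dx\ge\langle|\vartheta-p|\rangle\,,\qquad\liminf\int_0^1f_-\,dx\ge\langle(1+p)_-\rangle\,.$$

Comparing the first inequality with (15) and (17) gives $p=h$ and $\int_0^1(1+f)_-\,dx\to0$. Since $f_-\le\mathbf 1_{\{f<0\}}+(1+f)_-$, the second inequality gives

$$\liminf\ \mathcal E(f)\ \ge\ \tfrac13\,\langle(1+h)_-\rangle\,,$$

which is positive because $h(0)=-2$. The training sets in $\Omega$ and the first subsequence were arbitrary, so the assertion holds with $c_\tau:=\langle(1+h)_-\rangle/6$. ■

## 6. Conclusions

We asked how precisely the optimization problem of a Gaussian SVM has to be solved for classification. Our findings concern three aspects of the solver:

- **Stopping criterion.** An inverse polylogarithmic KKT tolerance guarantees the minimax rate up to logarithmic factors. A fixed tolerance does not even guarantee consistency, and a threshold on the clipped duality gap has to be polynomially small.

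- **Number of iterations.** Without offset and for $\lambda=1/n$, the number of iterations needed from a cold start is $n$, up to logarithmic factors. The upper bound holds for every way of choosing violators, and it includes the selection of the kernel width.

- **Offset.** The statistical guarantee is the same with and without offset, so it also covers the stopping rule of LIBSVM. The absence of the offset is used only to count the iterations.

These results have limitations. The dimension is fixed, the density is bounded from below, and the Hölder exponent is at most one. The constants and logarithmic powers grow with $d$, so the theorems do not recommend a numerical tolerance for a given data set. The duality gap, in contrast, gives a guarantee for every kernel and every distribution. Furthermore, simple plug-in rules also attain the rate (1) at low cost. Our results concern the precision and the work that SVM solvers need, and they do not show that SVMs outperform such rules.

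Three questions remain open: *a)* What is the largest admissible tolerance between $(\ln n)^{-3d-1}$ and $o(1)$? *b)* Does a fixed tolerance suffice for kernels of finite smoothness, such as the Poisson kernel? *c)* Is there an inexpensive stopping criterion with the same property for marginals whose density is not bounded from below?
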